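# Cluster Synchronization of Kuramoto Oscillators via Mean-phase Feedback: The Least Gain Is Uncomputable for Nearly Symmetric Weights and NP-hard to Approximate for Symmetric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability conditions for cluster synchronization of Kuramoto oscillators are conservative, and so are the mean-phase feedback gains designed from them. This paper shows that, in the worst case, the conservatism cannot be removed. Stability means local exponential stability of the whole cluster synchronization manifold. The data are rational, the weights are nonnegative, and the number of clusters is arbitrary. All gains above an explicit degree bound $\bar g$ are stabilizing. First, for every $\varepsilon\in(0,1)$, we consider networks whose weights are symmetric up to a factor $1+\varepsilon$. No algorithm distinguishes those that are stable without control from those that no gains up to $(1-\varepsilon)\bar g$ stabilize. Second, for exactly symmetric weights, this distinction is NP-hard, even if only one weakly coupled cluster can lose synchrony. For directed weights, this restricted problem is undecidable. Decidability for exactly symmetric weights remains open.

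## I. Introduction

A network of oscillators is cluster synchronized when it splits into groups that each share one phase. Such states serve as models of functional patterns in the brain, and restoring a damaged pattern is a model problem for brain stimulation. Two questions are basic in this setting. Is a given pattern stable? If not, how much control does it need?

For Kuramoto oscillators, invariance of a pattern is described by equitable partitions [2], [3]. Stability is less well understood. Sufficient conditions were obtained by perturbation arguments in [4] and by averaging in [5], and vibrational stabilization was studied in [6]. For two drifting clusters, Floquet theory gives a numerical test, which shows that the sufficient conditions can be far from necessary [4].

Kokubo, Kato, and Ishii [1] proposed feeding the mean phase of each cluster back to its nodes. They proved stability for gains above a threshold determined by the inter-cluster degrees and the intra-cluster coupling, and they designed sparse gains by convex optimization. They left open the problem of finding less conservative conditions that lower the gains.

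In this paper, we determine how far that program can go in the worst case. We first sharpen the threshold of [1] to an elementary degree bound $\bar g$. We then prove three results for networks with rational data and arbitrarily many clusters.

1. For weights that are symmetric up to a factor $1+\varepsilon$, local exponential stability of the cluster synchronization manifold is undecidable. Moreover, every algorithm that always returns stabilizing gains prescribes a gain above $(1-\varepsilon)\bar g$ for some network that needs no control.
2. For exactly symmetric weights, which is the model of [1], the statement about gains holds for every polynomial-time algorithm unless P = NP. It holds even if only one cluster is at risk and its internal coupling is negligible compared with its degree.
3. For directed weights, this one-cluster problem is undecidable.

Several hardness results precede ours. Taylor [7] proved that finding nonzero stable equilibria of weighted Kuramoto networks is NP-hard. Blondel et al. [8] derived the undecidability of stability for saturated linear systems from Hooper's theorem on Turing machine mortality [11], and we start from the same theorem. Recently, Korda [9] and Shevchenko, Liu, and Liu [10] proved undecidability of Lyapunov stability and of global asymptotic stability, respectively, for polynomial vector fields. Those results concern equilibria of general systems. We consider a fixed physical model and local *exponential* stability, which for an equilibrium is a decidable eigenvalue test.

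Our proof uses the encoding of a tape by two numbers [12] and the alternating update of two registers [13]. Earlier simulations of Turing machines by polynomial flows appear in [14], [15]. The main difficulty here is that stability of the manifold involves every motion of the clusters. An embedded simulation occupies only a small part of their phase space, so we must also show that no other motion causes instability.

Section II formulates the problem. Section III encodes a Turing machine in a polynomial system. Section IV proves the first result, and Section V proves the other two. Section VI discusses their scope, and Section VII concludes.

*Notations*: We write $\mathrm i=\sqrt{-1}$, and $|\cdot|$ denotes the Euclidean norm. The sine of a vector is taken entrywise. For a vector $\psi$ of phases, $\operatorname{osc}\psi$ is the largest circular distance between two entries. Invariant measures are probability measures, and $\langle\cdot\rangle$ is the mean with respect to one of them.

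## II. Preliminaries

### A. Problem Setup

The nodes are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_m$ of sizes $n_k\ge2$. With the feedback of [1], the phases obey

$$\dot\theta_i=\Omega_k+\sum_j a_{ij}\sin(\theta_j-\theta_i)+g_i\sin(\theta_{\mathrm{av},k}-\theta_i),\qquad i\in\mathcal C_k. \tag{1}$$

Here $a_{ij}\ge0$ and $\Omega_k$ are rational, and $g_i\ge0$ are the gains. The cluster synchronization manifold $\mathcal S$ is the set of states that are constant on each cluster. We work near $\mathcal S$, where the mean phase $\theta_{\mathrm{av},k}$ of $\mathcal C_k$ is defined using nearby real representatives.

**Assumption 1.** (i) Within each cluster, the weights are symmetric and form a connected graph. (ii) For $k\ne l$, the sum $d_{kl}:=\sum_{j\in\mathcal C_l}a_{ij}$ is the same for all $i\in\mathcal C_k$.

This assumption holds throughout, and it makes $\mathcal S$ invariant. A network is *symmetric* if $a_{ij}=a_{ji}$ for all $i,j$. It is *$\varepsilon$-symmetric* if $a_{ij}\le(1+\varepsilon)a_{ji}$ for all $i,j$. We say *directed* when no such condition is imposed between clusters.

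**Definition 2** ([1]). The manifold $\mathcal S$ is locally exponentially stable, or *stable* for short, if there are $C,c,\delta>0$ such that $\operatorname{dist}(\theta(0),\mathcal S)<\delta$ implies
$$\operatorname{dist}(\theta(t),\mathcal S)\le Ce^{-ct}\operatorname{dist}(\theta(0),\mathcal S),\qquad t\ge0.$$

The *least gain* $g^*$ is the infimum of the $g\ge0$ for which $\mathcal S$ is stable when all $g_i=g$.

### B. Quotient and Transverse Dynamics

On $\mathcal S$ the feedback vanishes, and the cluster phases follow the *quotient network*

$$\dot\phi_k=\Omega_k+\sum_{l\ne k}d_{kl}\sin(\phi_l-\phi_k). \tag{2}$$

Let $A_{kl}$ be the block of weights from $\mathcal C_l$ to $\mathcal C_k$, and let $D_k:=\sum_{l\ne k}d_{kl}$. Let $L_k$ be the Laplacian of $\mathcal C_k$, with smallest positive eigenvalue $\lambda_k$. Let $G_k$ be the diagonal matrix of its gains, and let $P_k$ be the orthogonal projection onto vectors with zero sum. The deviations $x^{(k)}$ from the cluster means have the linearized dynamics

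$$\dot x^{(k)}=-P_k(L_k+G_k)x^{(k)}+\sum_{l\ne k}\cos(\phi_l-\phi_k)\big(P_kA_{kl}x^{(l)}-d_{kl}x^{(k)}\big). \tag{3}$$

Let $\Phi(t,\phi)$ be the transition matrix of (3) along the solution of (2) starting at $\phi$. The next lemma is standard; see [16] for the role of invariant measures.

**Lemma 3.** (i) The manifold is stable if and only if $\max_\phi\|\Phi(T,\phi)\|<1$ for some integer $T\geq1$.

(ii) Suppose that a decoupled part of (3) satisfies $\frac{d}{dt}|x|^2\le2f(\phi)|x|^2$ with $f$ continuous. If $\langle f\rangle<0$ for every ergodic measure of (2), then this part decays exponentially, uniformly in $\phi$.

*Proof.* A state with means $\phi$ and deviation $x$ has deviation $\Phi(t,\phi)x+O(|x|^2)$ at time $t$, uniformly in $\phi$ and in bounded $t$. Letting $x\to0$ in Definition 2 gives $\|\Phi(t,\phi)\|\le Ce^{-ct}$. Conversely, under the condition in (i), the time-$T$ map contracts the distance to $\mathcal S$ in a neighborhood of $\mathcal S$. Iteration gives stability.

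For (ii), suppose that $\int_0^Tf\,dt\ge0$ on arbitrarily long orbit segments. A weak limit of their occupation measures is invariant and has $\langle f\rangle\ge0$. The same then holds for some ergodic component, a contradiction. Hence $\max_\phi\int_0^Tf\,dt<0$ for large $T$. ∎

**Proposition 4.** Let
$$\bar g_k:=D_k+\sum_{l\ne k}\sqrt{n_l/n_k}\,\|P_kA_{kl}\|-\lambda_k,\qquad \bar g:=\max_k\bar g_k.$$
If $g_i>\bar g_k$ for all $k$ and all $i\in\mathcal C_k$, then the manifold is stable.

*Proof.* Let $V=\max_k|x^{(k)}|/\sqrt{n_k}$. By (3), a term attaining this maximum has upper derivative at most $(\bar g_k-\min_{i\in\mathcal C_k}g_i)V$. Apply Lemma 3(i). ∎

For symmetric networks, $\|A_{kl}\|\le\sqrt{d_{kl}d_{lk}}$ and $n_kd_{kl}=n_ld_{lk}$, so $\bar g_k\le2D_k-\lambda_k$. The threshold in [1] is at least $2\max_l(n_l-1)D_k-\lambda_k$. Thus $\bar g_k$ never exceeds it.

### C. Conventions for the Constructions

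We will specify a quotient network and then expand it into a network of the form (1). Cluster $k$ is a complete graph with weights $\lambda_k/n_k$. A block is *uniform* if all its entries equal $d_{kl}/n_l$, in which case $P_kA_{kl}=0$. A cluster is *rigid* if all its incoming and outgoing blocks are uniform and $\lambda_k=D_k+1$. Its part of (3) is then decoupled and decays for all nonnegative gains, and $\bar g_k=-1$.

Some rational numbers and polynomials will be *found by search*. In each case, the required property consists of finitely many strict inequalities between computable continuous functions on compact sets. These sets are described by finitely many nonstrict inequalities of the same kind, or are computable images of such sets. When the property holds, subdivision and validated integration confirm it in finite time [17], [18]. Testing all rational candidates in parallel therefore terminates whenever a suitable candidate exists.

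## III. Encoding a Turing Machine in a Polynomial System

In this section, we prepare the dynamics that will be embedded in the quotient network.

Consider a deterministic Turing machine with one two-sided tape, integer states, and symbols $0,\dots,\nu-1$. Each step writes a symbol and moves the head. The machine halts when no transition applies. It is *immortal* if it runs forever from some state and some infinite tape content, and *mortal* otherwise. We may assume that it has at least one transition.

**Lemma 5** (Hooper [11]). No algorithm decides whether a given Turing machine is mortal.

### A. Tape Operations by Analytic Continuation

Let $h=e^{-2\pi\nu}$, so that $h\nu<1/8$. An *instruction* is a triple $I=(q,a,b)$ such that a transition is defined in state $q$ with scanned symbol $b$. Here $a$ is the symbol to the left of the head. We number the instructions $1,\dots,N_0$ and identify each with its number. If $I$ writes $b'$ and enters state $q'_I$, define for $\sigma\in\mathbb C^2$

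$$f_I(\sigma)=\begin{cases}\big(b'+h\sigma_1,\ (\sigma_2-b)/h\big)&\text{for a right move},\\ \big((\sigma_1-a)/h,\ a+h(\sigma_2-b+b')\big)&\text{for a left move}.\end{cases}$$

A *run with tolerance $\delta$* is an infinite sequence of pairs $(I,\sigma)$ with two properties. First, $|\sigma_1-a|\le\delta$ and $|\sigma_2-b|\le\delta$. Second, the next pair has state $q'_I$ and value $f_I(\sigma)$.

An immortal machine has a run with tolerance $1/4$. To see this, encode the half-tape to the left of the head, and the half-tape starting at the head, by sums $\sum_{j\ge0}a_jh^j$.

Conversely, a run with tolerance $1/3$ implies immortality. Define a symbol sequence $\iota(z)$ for $z\in\mathbb C$ as follows. If $|z-a|<1/2$ for a symbol $a$, then $\iota(z)$ is $a$ followed by $\iota((z-a)/h)$. Otherwise it is $000\cdots$. For $|z|\le\nu$, the sequence $\iota(a+hz)$ is then $a$ followed by $\iota(z)$. Hence $\iota$ turns each step of the run into a step of the machine.

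To perform the maps $f_I$ without error, consider the complex linear equation

$$\frac{ds}{dw}=\frac{\mathrm i\nu s}{w}+\frac1{w-1} \tag{4}$$

with base point $w=1/2$. Counterclockwise continuation around $|w|=1/2$ acts on $s$ as an affine map with slope $h$. Let $s_*$ be its fixed point. Since $(w^{-\mathrm i\nu}s)'=w^{-\mathrm i\nu}/(w-1)$, continuation around $|w-1|=1/2$ adds the constant $s_0=2\pi\mathrm i\,2^{-\mathrm i\nu}\ne0$.

For $|w-1/2|<1/2$, continue the solution through $(w,s)$ within this disc to the base point. If its value there is $\tilde s$, set $\sigma(w,s)=(\tilde s-s_*)/s_0$. In this coordinate, the two circles act as $\sigma\mapsto h\sigma$ and $\sigma\mapsto\sigma+1$.

These two maps and their inverses generate both components of $f_I$. We can therefore choose smooth loops $\gamma_{I,1},\gamma_{I,2}$ on $[0,2\pi]$ that run along the two circles and induce these components. We take them equal to $1/2$ on a neighborhood of $[0,\pi]\cup\{2\pi\}$.

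### B. A Polynomial Controller

Let $y=(c,u_1,u_2,w_1,w_2,s_1,s_2)\in\mathbb C\times\mathbb R^2\times\mathbb C^4=\mathbb R^{12}$. The variable $c$ is a clock, $u_1$ stores the state, and $u_2$ stores the instruction. With $\Xi=\prod_j|w_j(w_j-1)|^2$, consider

$$\dot c=\mathrm ic,\qquad(\dot u,\dot w)=\Xi\,v(y),\qquad \dot s_j=\Big(\frac{\mathrm i\nu s_j}{w_j}+\frac1{w_j-1}\Big)\dot w_j. \tag{5}$$

If $v$ is polynomial with rational coefficients in the real coordinates, then so is the right-hand side $F$ of (5).

Write $\sigma_j=\sigma(w_j,s_j)$. For $I=(q,a,b)$ and $\delta<1/2$, let $B_I(\delta)$ be the compact set on which $c$ is real and all of
$$|c-1|,\quad|u_1-q|,\quad\operatorname{dist}(u_2,[1,N_0]),\quad|w_j-\tfrac12|,\quad|\sigma_1-a|,\quad|\sigma_2-b|$$
are at most $\delta$. Let $B(\delta)=\bigcup_IB_I(\delta)$.

**Lemma 6.** One can compute a polynomial $v$ with rational coefficients, together with descriptions of a compact set $K$ and a bounded open set $U\supset K$, such that:

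(i) If the machine is immortal, then some forward solution of (5) stays in $K$.

(ii) If some forward solution stays in $U$, then the machine is immortal.

*Proof.* We require that every solution starting in $B_I(1/3)$ exist on $[0,2\pi]$ and satisfy

$$\begin{aligned}&|w_j(t)-\gamma_{I,j}(t)|<\tfrac12&&\text{for }0\le t\le2\pi,\\&|u_1-q'_I|,\ |u_2-I|,\ |w_j-\tfrac12|<\tfrac14&&\text{at }t=2\pi.\end{aligned} \tag{6}$$

We first achieve this by a locally Lipschitz choice of $(\dot u,\dot w)$. Put $t=\arg c\in[0,2\pi]$ and $k(t)=k_0|\sin t|$.

For $t\le\pi$, hold $u_1$ and $w$ fixed and set $\dot u_2=k(t)(I-u_2)$. The instruction $I$ is read from $(u_1,w,s)$ by Lipschitz cutoff functions. This is possible because the sets $B_I(1/3)$ have disjoint projections to these variables.

For $t\ge\pi$, hold $u_2$ fixed, read $I$ from $u_2$ in the same way, and set
$$\dot u_1=k(t)(q'_I-u_1),\qquad\dot w_j=\dot\gamma_{I,j}+k(t)(\gamma_{I,j}-w_j).$$
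Both rules vanish at the switching times, so they join to a locally Lipschitz field for $c\neq0$. Each tracking error shrinks by the factor $e^{-2k_0}$. Thus (6) holds for large $k_0$.

These solutions fill a compact set on which $\Xi>0$ and $c\ne0$. On a compact neighborhood of it, approximate $(\dot u,\dot w)/\Xi$ uniformly by a polynomial $v$ with rational coefficients. By Gronwall's inequality, (6) persists. Hence such a $v$, and a bound $R_0$ for $|y|$ on these solutions, can be found by search.

The loops stay at distance at least $1/2$ from $0$ and $1$. By (6), the straight-line homotopy from $w_j$ to $\gamma_{I,j}$ avoids both points, and its endpoints stay in the disc around $1/2$. By (5), $s_j$ is the continuation of a solution of (4) along $w_j$. Therefore

$$\sigma(2\pi)=f_I(\sigma(0))\quad\text{exactly}. \tag{7}$$

Let $K$ be the union of the solution segments of duration $2\pi$ that start and end in $B(1/4)$. Let $U$ consist of the points with $|y|<R_0+1$ and $2/3<|c|<4/3$ that, if $c$ is real and positive, lie in $B(\delta)$ for some $\delta<1/3$. Then $U$ is open and contains $K$.

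By (6) and (7), a run with tolerance $1/4$ yields a solution in $K$. Conversely, sampling a solution in $U$ at the times when $c$ is real and positive yields a run with tolerance $1/3$. ∎

### C. Making Halting Irreversible

A solution that leaves $U$ might later return. The next step excludes this.

**Proposition 7.** One can compute an odd polynomial vector field $H$ on $\mathbb R^{13}$, with rational coefficients, such that:

(i) $Y\cdot H(Y)\le0$ for $|Y|\ge2$.

(ii) If the machine is mortal, then every solution of $\dot Y=H(Y)$ tends to $0$.

(iii) If it is immortal, then some solution satisfies $1\le|Y(t)|\le2$ for all $t\ge0$.

*Proof.* Write $Y=(Y_0,Y')$. For an odd $d\ge\deg F$, let $\tilde F(Y)=(0,Y_0^dF(Y'/Y_0))$. Let $\hat K$ and $\hat U$ be the sets of unit vectors with $Y'/Y_0$ in $K$ and in $U$, respectively.

By the Weierstrass theorem and search, we find an even polynomial $E$ such that, on the unit sphere,
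$$E<3\ \text{everywhere},\qquad E>2\ \text{on }\hat K,\qquad E<-1\ \text{outside }\hat U.$$
Multiplying its terms by powers of $|Y|^2$ makes it homogeneous of some degree $2k\ge2$. Define
$$H=|Y|^2\tilde F-(Y\cdot\tilde F)Y+\Lambda\big(E(Y)-1-|Y|^{2k+2}\big)Y.$$
Then $y=Y'/Y_0$, $\varrho=|Y|$, and $\hat Y=Y/\varrho$ satisfy

$$\dot y=\varrho^2Y_0^{d-1}F(y),\qquad\dot\varrho=\Lambda\varrho\big(\varrho^{2k}E(\hat Y)-1-\varrho^{2k+2}\big). \tag{8}$$

For $0<\varrho\le2$, we have $|\frac d{dt}E(\hat Y)|\le L_0$ with a computable rational $L_0>0$ that does not depend on $\Lambda$. Take $\Lambda=2L_0$.

By (8), $\dot\varrho\le-\Lambda\varrho/4$ if $\varrho\ge2$ or $\varrho\le1/2$. This gives (i). Also, $\dot\varrho>0$ if $\varrho=1$ and $\hat Y\in\hat K$. With Lemma 6(i), this gives (iii).

A solution that does not tend to $0$ has $1/2\le\varrho\le2$ for all large $t$. Suppose that $\hat Y\notin\hat U$ at such a time. Then $E(\hat Y)<0$ for the next $1/L_0$ units of time, during which $\varrho$ is multiplied by at most $e^{-2}<1/4$. This is impossible, so eventually $y\in U$. Since $U$ is bounded, the factor $\varrho^2Y_0^{d-1}$ in (8) is bounded away from zero. Lemma 6(ii) now implies immortality, which proves (ii). ∎

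## IV. Undecidability for Nearly Symmetric Networks

We now build a quotient network with a manifold of equilibria that repels nearby states. A small change of its weights and frequencies induces the flow of Proposition 7 on this manifold. Two special clusters then convert the result into transverse stability or instability. Fix a rational $\varepsilon\in(0,1)$.

### A. A Network with a Repelling Manifold of Equilibria

Let $Q=\{q\in\mathbb Z^{14}\setminus\{0\}:\|q\|_\infty\le\deg H+2\}$, and define
$$Z=\Big\{\ell_0+\sum_{q\in Q}t_qq\ :\ \ell_0\in\mathbb Z^{14},\ \|\ell_0\|_\infty\le1+\sum_{q\in Q}\|q\|_\infty,\ t_q\in\{-1,0,1\}\Big\}.$$
Then $Z=-Z$. For $\ell\in Z$ and $q\in Q$, at least one of $\ell\pm q$ lies in $Z$.

We introduce three kinds of indices $i$, each with a label $\ell(i)\in Z$:

- a *main index* for every $\ell\in Z$, with label $\ell$;
- a *sensor* $s=(\ell,e)$ whenever $e\ne0$ and $\ell,\ell\pm e\in Z$, with label $\ell$;
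- one *probe* $*$, with label $0$.

Let $N$ be the number of indices other than the probe. The labels sum to zero by symmetry.

For $u\in\mathbb R^Z$, define $(Cu)_{(\ell,e)}=u_{\ell+e}+u_{\ell-e}-2u_\ell$. The kernel of $C$ consists exactly of the affine functions of $\ell$. Indeed, $Z$ is a union of cubes that all contain $\{-1,0,1\}^{14}$. On each cube, vanishing second differences along the unit vectors $e_i$ make $u$ affine in each variable. Those along $e_i+e_j$ remove the mixed terms. The resulting affine functions agree on the common part, so they coincide.

The clusters will be the pairs $(i,\varsigma)$, where $i$ is an index and $\varsigma=\pm1$ is the *side*. They inherit their labels from the indices. We use the shifted phases $\psi=\phi$ on side $+$ and $\psi=\phi-\pi$ on side $-$. Define
$$M=\{\psi:\ \psi_{i,\varsigma}=\vartheta+\ell(i)\cdot z,\ \ \vartheta\in\mathbb R,\ z\in\mathbb R^{14}\}.$$

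**Lemma 8.** One can compute a quotient network $\dot\psi=G(\psi)$ with zero natural frequencies such that:

(i) Any two distinct non-probe clusters $k,l$ satisfy $0<d_{kl}<(1+\varepsilon)d_{lk}$.

(ii) Each probe is linked symmetrically to the $N$ non-probe clusters on the opposite side with weight $1$, and to the other probe with a weight $\beta>0$. It has no other links.

(iii) $G$ vanishes on $M$, and all eigenvalues of $J=DG(0)$ modulo $M$ have positive real parts.

*Proof.* We first use one phase per index and allow signed weights. Put
$$[j,j']_i=\sin(\psi_j-\psi_i)-\sin(\psi_{j'}-\psi_i).$$
For a main index $\ell$, a sensor $s=(\ell,e)$, and the probe, define
$$\begin{aligned}G^0_\ell&=[*,0]_\ell-\sum_{s'}C_{s'\ell}\,[s',\ell(s')]_\ell,\\ G^0_s&=[*,0]_s-\sum_{s'}C_{s'\ell}\,[s',\ell(s')]_s+[s,\ell]_s+\sin(\psi_{\ell+e}-\psi_s)+\sin(\psi_{\ell-e}-\psi_s),\\ G^0_*&=\sum_{i\ne*}\sin(\psi_i-\psi_*).\end{aligned}$$
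This field vanishes when $\psi_i=\vartheta+\ell(i)\cdot z$. Each bracket compares indices with the same label, and the other terms cancel in opposite pairs.

Let $u$ be the vector of main phases, $\sigma_s=\psi_s-\psi_{\ell(s)}$, and $\delta=\psi_*-\psi_0$. The linearization of $G^0$ at $0$ is
$$\dot u=-C^{\mathrm T}\sigma+\delta\mathbf 1,\qquad\dot\sigma=Cu-\sigma,\qquad\dot\delta=-(N+1)\delta+\sum_{i\ne*}(\psi_i-\psi_0)+(C^{\mathrm T}\sigma)_0.$$
Let $u^\perp$ be the component of $u$ orthogonal to $\ker C$. Then
$$\tfrac d{dt}\big(|u^\perp|^2+|\sigma|^2\big)=-2|\sigma|^2,$$
and $\sigma\equiv0$ forces $u^\perp=0$. Hence $(u^\perp,\sigma)$ decays exponentially. Since the labels sum to zero, the forcing of $\delta$ depends only on $(u^\perp,\sigma)$. So $\delta$ decays as well.

Write $-G_i^0=\sum_{j\ne i}w_{ij}\sin(\psi_j-\psi_i)$, and note that $w_{i*}=w_{*i}=-1$. For $i\ne j$, set
$$d_{(i,\varsigma),(j,\varsigma')}=W_{ij}+\tfrac12\varsigma\varsigma'w_{ij},\qquad d_{(i,\varsigma),(i,-\varsigma)}=\beta.$$
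Here $W_{ij}=1/2$ if $i$ or $j$ is the probe, and $W_{ij}=W$ otherwise. Property (ii) holds, and (i) holds for large $W$.

In the shifted phases,
$$G_{i,\varsigma}=\sum_{j\ne i}\sum_{\varsigma'}\big(\varsigma\varsigma'W_{ij}+\tfrac12w_{ij}\big)\sin(\psi_{j,\varsigma'}-\psi_{i,\varsigma})-\beta\sin(\psi_{i,-\varsigma}-\psi_{i,\varsigma}).$$
This field commutes with the exchange of sides. It reduces to $-G^0$ when the two sides are equal. On vectors that are odd under the exchange, $J$ acts as $J_1+2\beta I$, where $J_1$ does not depend on $\beta$. Taking $\beta>\|J_1\|$ proves (iii). ∎

### B. Embedding the Computation

In the next proposition, it is essential that $\rho$ is fixed before $\eta$.

**Proposition 9.** One can compute a rational $\rho>0$ with the following property. For every rational $\eta>0$, one can compute a quotient network that satisfies (i) and (ii) of Lemma 8, with the same $N$ and $\beta$, such that:

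(i) If the machine is mortal, then every invariant measure is supported in $\{\operatorname{osc}\psi\ge\rho\}$.

(ii) If it is immortal, then some solution satisfies $\operatorname{osc}\psi(t)\le\eta$ for all $t\in\mathbb R$.

*Proof.* By Lemma 8(iii), the range of $J$ is a $J$-invariant complement of $M$. Write
$$\psi_{i,\varsigma}=\vartheta+\ell(i)\cdot z+\zeta_{i,\varsigma},\qquad \zeta\in\operatorname{range}J.$$
A Lyapunov equation gives an inner product on this range, and a $c>0$, with $(\zeta,J\zeta)\ge2c\|\zeta\|^2$. No field below depends on $\vartheta$. In the coordinates $(z,\zeta)$,

$$G=(0,J\zeta)+O\big((|z|+\|\zeta\|)\|\zeta\|\big). \tag{9}$$

Split $z=(\xi,\alpha)\in\mathbb R^{13}\times\mathbb R$. For $|\xi_j|<\pi/2$, define
$$v(z)=\max\{|\sin\xi|,|\alpha|\},\qquad V=v(z)+\|\zeta\|.$$
The function $v$ is $1$-Lipschitz. Choose a rational $r\in(0,1)$ so small that, on $\{V\le r\}$, the coordinates $(z,\zeta)$ form a chart of the torus modulo rotation and both components of the remainder in (9) are at most $c\|\zeta\|/4$. Choose $\rho$ such that $\{\operatorname{osc}\psi<\rho\}\subset\{V<r/4\}$.

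Given $\eta$, choose a rational $\eta_1\in(0,r/4]$ such that $\{V\le2\eta_1\}\subset\{\operatorname{osc}\psi\le\eta\}$. Let $X(z)$ be the vector field

$$\dot\xi_j=\eta_1H_j\Big(\frac{\sin\xi}{\eta_1}\Big)\prod_{l\ne j}\cos\xi_l,\qquad\dot\alpha=\frac r4-\Big(1+\frac{|\sin\xi|^2}{\eta_1^3}\Big)\sin\alpha. \tag{10}$$

On $\{v\le r\}$, the variable $Y=\sin\xi/\eta_1$ follows $H$ up to the time change $\prod_l\cos\xi_l$, which is bounded away from zero. Moreover, $v$ is nonincreasing along $X$ where $r/2\le v\le r$. This follows from Proposition 7(i) and $\sin(r/2)>r/4$.

Since $H$ is odd, we can expand $X(z)=c_0+\sum_{q\in Q}c_q\sin(q\cdot z)$ with rational vectors $c_0,c_q$. For a cluster $k$ with label $\ell$, choose signs $t_q=\pm1$ with $\ell+t_qq\in Z$, and put
$$R_k(\psi)=\ell\cdot c_0+\sum_{q\in Q}t_q(\ell\cdot c_q)\sin(\psi_{\ell+t_qq,+}-\psi_k).$$
On $M$ we have $R_k=\ell\cdot X(z)$. Hence $R=(X(z),0)+O(\|\zeta\|)$.

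The required network is $\dot\psi=G-\tau R$ with a small rational $\tau>0$. The perturbation changes only natural frequencies and weights between non-probe clusters. Properties (i) and (ii) of Lemma 8 therefore persist for small $\tau$.

We analyze this network in reversed time, which does not change its invariant measures or its complete orbits. For small $\tau$, we have on $\{V\le r\}$

$$\tfrac d{dt}\|\zeta\|\le-\tfrac32c\|\zeta\|,\qquad|\dot z-\tau X(z)|\le\tfrac12c\|\zeta\|,\qquad\tau|X(z)|\le\tfrac14cr. \tag{11}$$

All the choices above can be computed from bounds on the coefficients.

Consider the shell $3r/4\le V\le r$. If $v\ge r/2$, then (11) gives $\mathrm D^+V\le-c\|\zeta\|$. Otherwise $\|\zeta\|\ge r/4$, and $\mathrm D^+V\le cr/4-c\|\zeta\|\le0$. Thus $\{V\le3r/4\}$ is forward invariant for the reversed flow.

Let the machine be mortal, and consider a recurrent point in this set. By (11), it has $\zeta=0$. By Proposition 7(ii), it then has $\xi=0$. By (10), it finally has $\sin\alpha=r/4$, so $V\ge r/4$. The Poincaré recurrence theorem gives (i).

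Let the machine be immortal. Take $\zeta=0$, $\alpha(0)=0$, and the solution from Proposition 7(iii). Then $\eta_1\le|\sin\xi|\le2\eta_1$, and (10) keeps $\sin\alpha$ in $[0,\eta_1]$. Hence $V\le2\eta_1$ forever. The limit set of this solution contains a complete orbit, which gives (ii). ∎

### C. Undecidability of Stability and of the Least Gain

We can now state the first main result.

**Theorem 10.** Let $\varepsilon\in(0,1)$ be rational. From a Turing machine, one can compute an $\varepsilon$-symmetric network with two nodes per cluster and with rational $\bar g>0$ such that:

(i) If the machine is mortal, then the manifold is stable without control.

(ii) If it is immortal, then the manifold is not stable for any gains with $0\le g_i\le(1-\varepsilon)\bar g$.

In particular, local exponential stability of cluster synchronization is undecidable for $\varepsilon$-symmetric networks.

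*Proof.* We expand the network of Proposition 9, with $\eta$ chosen below. All non-probe clusters are rigid. The two probes are joined by the block $\beta I_2$ in both directions, and both have $\lambda_k=\lambda$. The expanded network is $\varepsilon$-symmetric.

Let $x_\pm$ be the phase differences within the probes, and let $\hat g_\pm$ be the averages of their two gains. Put
$$c=\cos(\psi_{*,+}-\psi_{*,-}),\qquad f_\pm=\sum_{i\ne*}\cos(\psi_{i,\mp}-\psi_{*,\pm}).$$
After a change of the sign of $x_-$, their part of (3) is

$$\dot x=\big(S(\psi)-\lambda I-\operatorname{diag}(\hat g_+,\hat g_-)\big)x,\qquad S(\psi)=\begin{bmatrix}\beta c+f_+&\beta c\\ \beta c&\beta c+f_-\end{bmatrix}. \tag{12}$$

The function $S$ does not depend on $\eta$. The largest eigenvalue $\lambda_0=2\beta+N$ of $S(0)$ is simple, with eigenvector $\mathbf 1$. Moreover,
$$S(0)-S(\psi)=\beta(1-c)\mathbf 1\mathbf 1^{\mathrm T}+\operatorname{diag}(N-f_+,N-f_-)\succeq0.$$
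Hence $\lambda_{\max}(S(\psi))\le\lambda_0$. Equality requires $c=1$ and $f_\pm=N$, that is, $\operatorname{osc}\psi=0$. By compactness and search, we find a rational $\gamma\in(0,1)$ such that

$$\lambda_{\max}(S(\psi))<\lambda_0-\gamma\quad\text{whenever }\operatorname{osc}\psi\ge\rho. \tag{13}$$

Set $\lambda=\lambda_0-\gamma$. Then $\bar g=(N+\beta)+\beta-\lambda=\gamma$. Finally, choose $\eta$ so that $\operatorname{osc}\psi\le\eta$ implies $c>0$ and $2\beta c+f_\pm\ge\lambda_0-\varepsilon\gamma$.

If the machine is mortal, then Proposition 9(i) and (13) allow us to apply Lemma 3(ii) with $f=\lambda_{\max}(S)-\lambda$. This proves (i).

If it is immortal, consider (12) along the solution from Proposition 9(ii). The off-diagonal entries are positive, so the nonnegative quadrant is invariant. In that quadrant,
$$\tfrac d{dt}(x_++x_-)\ge\big(\lambda_0-\varepsilon\gamma-\lambda-(1-\varepsilon)\gamma\big)(x_++x_-)=0.$$
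Thus (3) has a solution that does not decay, which proves (ii). Lemma 5 gives the last claim. ∎

**Corollary 11.** Consider $\varepsilon$-symmetric networks with $\bar g>0$.

(i) No algorithm approximates $g^*$ within a constant factor, or with an error less than $(1-\varepsilon)\bar g/2$.

(ii) Every algorithm that always returns rational stabilizing gains returns $\max_ig_i>(1-\varepsilon)\bar g$ for some network that is stable without control.

*Proof.* Otherwise, the output would distinguish the two cases of Theorem 10. ∎

The bound of Proposition 4 ignores the natural frequencies and the motion of the clusters. The corollary shows that, in the worst case, no algorithm can use this information to save a fixed fraction of the gain.

## V. Hardness for a Single Weakly Coupled Cluster

In Theorem 10, the weights are not exactly symmetric, and $\bar g$ may be small compared with the degrees of the probes. This section addresses both points.

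### A. Problem Setup

Fix a rational $\varepsilon\in(0,1/2)$. We consider networks in which all blocks are uniform and all clusters but one are rigid. The remaining cluster has two nodes, degree $D_k=1$, and internal coupling $\lambda_k=\varepsilon$. Thus $\bar g=1-\varepsilon$. The *weak cluster problem* is to distinguish two cases, given that one of them holds:

- **(S)** The manifold is stable without control.
- **(U)** It is not stable for any gains with $0\le g_i\le1-2\varepsilon$.

Both reductions use the same detector. Fix an integer $\Delta\ge1$ with $(1+\sqrt{10\Delta})/\Delta<\varepsilon$. The weak cluster has phase $b_0$. It is linked only to $p$ two-node clusters, called *rotors*, with phases $b_1,\dots,b_p$. These links have quotient weight $1/p$ in both directions. All $p+1$ clusters have natural frequency $\Delta$. Put
$$f=-\frac1p\sum_{j=1}^p\cos(b_j-b_0).$$

**Lemma 12.** (i) If $\sum_{j=1}^p\langle\dot b_j^2\rangle\le10\Delta p$ for every ergodic measure of (2), then (S) holds.

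(ii) If $f\ge1-\varepsilon$ along some forward solution of (2), then (U) holds.

*Proof.* The weak cluster has the transverse equation $\dot x=(f-\varepsilon-\hat g)x$, where $\hat g$ is the average of its gains. This gives (ii).

For (i), the derivative of $\sin(b_0-b_j)$ has mean zero, and $|\dot b_0-\Delta|\le1$. Hence
$$\Delta\,|\langle\cos(b_0-b_j)\rangle|\le1+\langle|\dot b_j|\rangle.$$
The Cauchy–Schwarz inequality gives $\langle f\rangle\le(1+\sqrt{10\Delta})/\Delta<\varepsilon$. Apply Lemma 3(ii). ∎

We will stop most rotors by the following *barrier argument*. Suppose that $\dot\chi=-a(t)\sin\chi+e(t)$ on a time interval, where $a,e$ are continuous and $|a|>|e|$. Then a real representative of $\chi$ stays within $2\pi$ of its initial value. Indeed, for $a>0$ it cannot cross $\pi/2+2\pi\mathbb Z$ upward or $-\pi/2+2\pi\mathbb Z$ downward. The case $a<0$ follows by a shift of $\pi$.

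### B. Symmetric Networks

**Theorem 13.** The weak cluster problem is NP-hard for symmetric networks. This remains true when all numerators and denominators in the data are polynomially bounded.

*Proof.* Let $\Gamma$ be an $r\times s$ matrix of nonnegative integers with row sums $4$. It is NP-complete to decide whether $\Gamma z=0$ for some $z\in\{\pm1\}^s$. This is satisfiability for the relation "exactly two of four." Schaefer's theorem [19] applies because this relation is not $0$-valid, $1$-valid, Horn, dual Horn, affine, or bijunctive.

We amplify violations by a Reed–Solomon code [20]. Let $p$ be the least prime with $p\ge(r+1)(\Delta+4)$. For $1\le j\le p$, put
$$c_{ji}=\sum_{l=1}^r(j^{l-1}\bmod p)\,\Gamma_{li},\qquad h_j(z)=\sum_ic_{ji}z_i.$$
If $\Gamma z=0$, then all $h_j(z)$ vanish. Otherwise, $h_j(z)$ modulo $p$ is a nonzero polynomial in $j$ of degree less than $r$. Fewer than $r$ of these integers then vanish.

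We add the following clusters to the detector:

- two-node rotors $b_{p+1},\dots,b_{2p}$ of frequency $\Delta$, not linked to $b_0$, for which $c_{j+p,i}=c_{ji}$ and $h_{j+p}=h_j$;
- two-node clusters $\phi_1,\dots,\phi_s$ of frequency $0$;
- a hub $\phi_0$ of frequency $0$ with $2sK$ nodes.

Here
$$\kappa=\Delta+4,\qquad B=1+\kappa\sum_{j\le2p}\sum_ic_{ji},\qquad K=4B^2.$$
Cluster $i$ and rotor $j$ are linked with quotient weight $\kappa c_{ji}$ in both directions. The hub has $d_{i0}=K$ and $d_{0i}=1/s$. The expanded network is symmetric, and its size and data are polynomially bounded.

Suppose that $\Gamma z=0$. Then (2) has the exact solution
$$\phi_0=0,\quad e^{\mathrm i\phi_i}=z_i,\quad b_j=\Delta t,\quad b_0=b_{j+p}=\Delta t+\pi\qquad(1\le j\le p).$$
Indeed, the forces on the rotors vanish because $h_j(z)=0$, and the forces on $\phi_i$ cancel in antipodal pairs. Along this solution $f=1$, so (U) holds.

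Suppose that no such $z$ exists. Take an ergodic measure and an orbit that is recurrent and generic for it. We have $|\dot\phi_0|\le1$, and $\chi_i=\phi_i-\phi_0$ satisfies
$$|\dot\chi_i+K\sin\chi_i|\le B<K\sin(1/B).$$
Thus $\chi_i$ moves strictly toward $0$ whenever its distance from $\{0,\pi\}$ is at least $1/B$. By recurrence, it stays within $1/B$ of one of these two points forever. Let $z_i=1$ or $z_i=-1$ accordingly.

Replacing each $\chi_i$ by $0$ or $\pi$ changes the force on a rotor by at most $1$. Therefore
$$\tfrac d{dt}(b_j-\phi_0)=-\kappa h_j(z)\sin(b_j-\phi_0)+e_j(t),\qquad|e_j|\le\Delta+3<\kappa.$$
If $h_j(z)\ne0$, the barrier argument gives $\langle\dot b_j\rangle=\langle\dot\phi_0\rangle\le1$. There are fewer than $2r$ other rotors, and each has $\langle\dot b_j\rangle\le\Delta+2$.

By symmetry, $n_k(\dot\phi_k-\Omega_k)$ is the partial derivative with respect to $\phi_k$ of $\sum_{k<l}n_kd_{kl}\cos(\phi_k-\phi_l)$, where $k,l$ now range over all clusters. The time derivative of this function has mean zero, so
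$$\sum_kn_k\langle\dot\phi_k^2\rangle=\sum_kn_k\Omega_k\langle\dot\phi_k\rangle.$$
Consequently,
$$\sum_{j=1}^p\langle\dot b_j^2\rangle\le\Delta\sum_{j=0}^{2p}\langle\dot b_j\rangle\le\Delta\big(2p+2r(\Delta+2)+\Delta+1\big)\le4\Delta p.$$
Lemma 12(i) gives (S). ∎

Unless P = NP, every polynomial-time design that always stabilizes must therefore use a gain above $1-2\varepsilon$ on some symmetric network of this class that needs no control. The gain $1$ stabilizes every network in the class.

### C. Directed Networks

**Theorem 14.** The weak cluster problem is undecidable for directed networks with two nodes per cluster.

*Proof.* Take the detector with $p=3\Delta+6$. We drive it by the network of Proposition 9. Define
$$\Theta_\pm=\sum_i\big(e^{\mathrm i\phi_{i,\mp}}+e^{\mathrm i\phi_{*,\pm}}\big),$$
where $i$ runs over all indices, including the probe. We have
$$\operatorname{Re}(\Theta_\pm e^{-\mathrm i\phi_{*,\pm}})=\sum_i\big(1-\cos(\psi_{i,\mp}-\psi_{*,\pm})\big).$$
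Thus $\Theta_+=\Theta_-=0$ exactly when $\operatorname{osc}\psi=0$.

Put $\Theta_j=\kappa(\Theta_++j\Theta_-)$ for $1\le j\le p$. Two of these functions vanish together only when $\operatorname{osc}\psi=0$. By compactness and search, we find a rational $\kappa>0$ such that, at each point of $\{\operatorname{osc}\psi\ge\rho\}$,

$$|\Theta_j|>\Delta+3\quad\text{for all but at most one }j. \tag{14}$$

Choose $\eta$ so that $\operatorname{osc}\psi\le\eta$ implies $|\Theta_j|<\varepsilon/p^2$ for all $j$. Then multiply the weights and frequencies of the driving network by a small positive rational number, so that $|\dot\Theta_j|\le1$. This preserves its orbits and invariant measures. Finally, give rotor $j$ the input $\operatorname{Im}(\Theta_je^{-\mathrm ib_j})$. This input is a sum of one-way Kuramoto links with nonnegative weights.

Let the machine be mortal. Every invariant measure projects to one of the driving network, so (14) holds on its support. Consider a unit time interval on an orbit in this support.

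If $|\Theta_j|>\Delta+3$ at the start, then $|\Theta_j|>\Delta+2$ and $|\frac d{dt}\arg\Theta_j|\le1$ throughout. The barrier argument for $b_j-\arg\Theta_j$ shows that $b_j$ advances by at most $2\pi+1<8$. The possible exceptional rotor advances by at most $2\Delta+5$, and $b_0$ by at most $\Delta+1$. Hence $\sum_{j=0}^p\langle\dot b_j\rangle\le9p$.

The time derivative of $\sum_{j=1}^p\big[\operatorname{Re}(\Theta_je^{-\mathrm ib_j})+p^{-1}\cos(b_j-b_0)\big]$ has mean zero. This gives
$$\sum_{j=0}^p\langle\dot b_j^2\rangle\le\Delta\sum_{j=0}^p\langle\dot b_j\rangle+p\le10\Delta p,$$
so (S) holds.

Let the machine be immortal, and use the driving solution from Proposition 9(ii). The variables $\chi_j=b_j-b_0-\pi$ satisfy
$$\dot\chi_j=\frac1p\Big(\sin\chi_j+\sum_l\sin\chi_l\Big)+e_j(t),\qquad|e_j|<\varepsilon/p^2.$$
Let $W=\sum_j(1-\cos\chi_j)=p(1-f)$. When $W=\varepsilon$, all $\cos\chi_j$ are positive, so $\sum_j\sin^2\chi_j\ge\varepsilon$ and
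$$\dot W>\frac1p\sum_j\sin^2\chi_j-\frac\varepsilon p\ge0.$$
Hence the solution with $\chi(0)=0$ has $W\le\varepsilon$ for all $t\le0$. Its backward limit set contains a complete orbit on which $f\ge1-\varepsilon$. Lemma 12(ii) gives (U), and Lemma 5 completes the proof. ∎

## VI. Discussion

By Lemma 3(i), stability can always be confirmed in finite time when it holds: one tests the horizons $T=1,2,\dots$ in parallel. These tests form a complete hierarchy of sufficient conditions, and they yield upper bounds that converge to $g^*$. For nearly symmetric networks, Theorem 10 shows that the required horizon has no computable bound in terms of the data. The same is true of any other complete hierarchy of decidable tests, such as one indexed by the degree of a Lyapunov function.

The results have three limitations.

First, we have not proved undecidability for exactly symmetric weights. The asymmetry in Theorem 10 is arbitrarily small, but the construction needs it. Near a fixed phase pattern, a symmetric quotient network is a gradient system modulo rotation, so it cannot carry the recurrent computation used here.

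Second, stability is meant in the sense of Definition 2, which is uniform over the manifold. In our examples, it fails along cluster motions that are not attracting. We make no claim about typical initial phases, or about the pacemaker result of [1], which restricts the initial phases relative to the pacemakers.

Third, these are worst-case statements with many clusters, some of which share a natural frequency. They leave room for better gains when the clusters are few or their frequencies are well separated, as in [4], [5].

## VII. Conclusion

We have studied whether the conservatism of mean-phase feedback design can be removed. For nearly symmetric weights, stability of cluster synchronization is undecidable, and no algorithm improves on the degree bound by a fixed fraction in the worst case. For symmetric weights, such an improvement is NP-hard. Guaranteed savings in gain must therefore rely on additional structure of the network or on a weaker notion of stability, unless, in the symmetric case, one gives up efficiency or P = NP. The main remaining question is whether stability is decidable for exactly symmetric weights.

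## References

[1] R. Kokubo, R. Kato, and H. Ishii, "Cluster synchronization and phase cohesiveness of Kuramoto oscillators via mean-phase feedback control and pacemakers," arXiv:2507.22778, 2025.

[2] L. Tiberi, C. Favaretto, M. Innocenti, D. S. Bassett, and F. Pasqualetti, "Synchronization patterns in networks of Kuramoto oscillators: A geometric approach for analysis and control," in *Proc. IEEE CDC*, 2017.

[3] M. T. Schaub et al., "Graph partitions and cluster synchronization in networks of oscillators," *Chaos*, vol. 26, 2016.

[4] T. Menara, G. Baggio, D. S. Bassett, and F. Pasqualetti, "Stability conditions for cluster synchronization in networks of heterogeneous Kuramoto oscillators," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

[5] R. Kato and H. Ishii, "Cluster synchronization of Kuramoto oscillators and the method of averaging," arXiv:2204.02627, 2022.

[6] Y. Qin, A. M. Nobili, D. S. Bassett, and F. Pasqualetti, "Vibrational stabilization of cluster synchronization in oscillator networks," arXiv:2308.07302, 2023.

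[7] R. Taylor, "Finding non-zero stable fixed points of the weighted Kuramoto model is NP-hard," arXiv:1502.06688, 2015.

[8] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[9] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[10] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[11] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[12] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[13] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

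[14] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, 2008.

[15] R. Cardona, E. Miranda, and D. Peralta-Salas, "Turing universality of the incompressible Euler equations and a conjecture of Moore," *Int. Math. Res. Not.*, 2022.

[16] P. Ashwin, J. Buescu, and I. Stewart, "From attractor to chaotic saddle: A tale of transverse instability," *Nonlinearity*, vol. 9, 1996.

[17] K. Weihrauch, *Computable Analysis*. Springer, 2000.

[18] D. S. Graça, N. Zhong, and J. Buescu, "Computability, noncomputability and undecidability of maximal intervals of IVPs," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

[19] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. ACM STOC*, 1978.

[20] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.
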